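# LOWER BOUNDS FOR SMOOTHING NEWTON METHODS WITH BOUNDED RESIDUALS AND THEIR APPLICATION TO THE CHEN–QI–SUN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton algorithm of Chen, Qi and Sun converges globally and quadratically on linear complementarity problems with a P-matrix. We study how long its global phase can last in terms of a condition number $K$, and how much a redesign can shorten it. We construct a symmetric positive definite problem of order $n=O(\log K)$, with a starting point, on which the algorithm needs $K$ iterations, up to logarithmic factors, to reduce the residual by a fixed factor. Allow arbitrary Gabriel–Moré smoothing functions, smoothing parameters and Newton right-hand sides, provided that residuals and right-hand sides stay within a constant multiple of the initial residual. Then $\sqrt K$ iterations are still needed, up to logarithmic factors. Both counts are exponential in $n$. We give a method in this class that halves the residual of every strongly monotone linear problem in $O(\sqrt{nK})$ iterations, so the exponent $1/2$ is optimal. For P-matrices the two lower bounds become $K^2$ and $K$, again up to logarithmic factors.

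## 1. Introduction

Let $p(x)=Mx+c$, where $M\in\Re^{n\times n}$ and $c\in\Re^n$. The linear complementarity problem asks for an $x$ with

$$x\ge0,\qquad p(x)\ge0,\qquad x^Tp(x)=0.\tag{1.1}$$

Its solutions are the zeros of the residual

$$F(x)=\min(x,p(x))=x-z(x)_+,\qquad z(x)=x-p(x).\tag{1.2}$$

Let $\rho$ be a probability density with $\int|s|\rho(s)\,ds<\infty$. Following Chen and Mangasarian [5] and Gabriel and Moré [12], one smooths $F$ by

$$f_i(x,\varepsilon)=x_i-P_\varepsilon(z_i(x)),\qquad P_\varepsilon(z)=\int(z-\varepsilon s)_+\rho(s)\,ds.\tag{1.3}$$

The density $2(s^2+4)^{-3/2}$ gives the Chen–Harker–Kanzow–Smale (CHKS) function $P_\varepsilon(z)=\frac12(z+\sqrt{z^2+4\varepsilon^2})$. The smoothing Newton iteration is

$$x^{k+1}=x^k-t_kf_x(x^k,\varepsilon_k)^{-1}F(x^k),\qquad 0<t_k\le1.\tag{1.4}$$

The map $p$ is strongly monotone, respectively a uniform P-function, with modulus $\kappa>0$ if for all $h$

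$$h^TMh\ge\kappa\|h\|^2,\qquad\text{respectively}\qquad \max_ih_i(Mh)_i\ge\kappa\|h\|^2.\tag{1.5}$$

In either case we call

$$K=\frac{(1+\|M\|)^2}{4\kappa}\ \ge1$$

the condition number. It equals $\|M\|/\kappa$ when $\|M\|=1$.

Chen, Qi and Sun [6] gave rules for $t_k$ and $\varepsilon_k$ under which (1.4) converges globally and quadratically whenever $p$ is an affine uniform P-function. Their iterates satisfy $\|F(x^k)\|\le2\|F(x^0)\|$. They did not estimate the number of iterations, and they proposed the comparison of smoothing functions as a subject for later work.

Several upper bounds have since been proved for related methods. Burke and Xu [4] bounded the iterations of a non-interior CHKS method by a quantity quadratic in a condition measure, both for P-matrices and for symmetric positive definite matrices. Polynomial bounds are known for CHKS methods that follow the central path. They are due to Xu and Burke [20] for an interior method, and to Dai, Diao, Liu and Zhang [7] for symmetric cone programs.

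In the other direction, Murty [16] and Fathi [10] gave exponential examples for pivoting methods, and Mairal and Yu [14] did so for exact parametric paths. Such examples do not prevent a Newton step from passing many breakpoints at once. For Newton's method on (1.2), Ben Gharbia and Gilbert [2] showed that undamped steps may cycle. Dussault, Frappier and Gilbert [9] showed that a damped scheme may need $n$ iterations on a symmetric positive definite problem. This is the closest published lower bound that we know.

In this paper we consider all sequences of Newton steps whose residuals and right-hand sides are bounded by a number $\Gamma$ (Definition 2.1). For $\Gamma=C\|F(x^0)\|$ with $C\ge2$ fixed, we obtain the following worst-case counts for reducing the residual by a fixed factor. Constant factors are omitted.

| | Strongly monotone | Uniform P |
|---|---|---|
| All such sequences, lower bound | $\sqrt K/\log^5K$ | $K/\log^9K$ |
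| Some such sequence, upper bound | $\sqrt{nK}$ (Algorithm 4.1) | $K$ (existence only) |
| Algorithm of [6], any fixed density, lower bound | $K/\log^{11}K$ | $K^2/\log^{19}K$ |
| Algorithm of [6], CHKS function, upper bound | $\sqrt n\,K$ | $\sqrt n\,K^2$ |

The lower bounds hold on explicit problems of order $O(\log K)$, from specified starting points. In the strongly monotone case the matrix is symmetric. Three conclusions follow.

- No choice of densities, smoothing parameters and stepsizes makes (1.4) polynomial from arbitrary starting points, if the residual stays within a constant multiple of its initial value.
- For strongly monotone problems, the exponent of $K$ for the algorithm of [6] can be halved within the class, and it cannot be reduced further.
- Weakening strong monotonicity to the uniform P-property doubles both exponents.

Section 2 defines the class of sequences. Section 3 constructs the examples and proves the general lower bound. Section 4 gives the matching method, and section 5 treats the algorithm of [6]. Section 6 contains final remarks.

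All norms are Euclidean or spectral. Products, quotients and minima of vectors, and $z_+=\max(z,0)$, are taken componentwise.

## 2. Bounded Newton steps

For a diagonal matrix $D$ with entries $D_i\in[0,1]$, let $V_D=I-D+DM$.

**Definition 2.1.** A pair $(x,x')$ is a *$\Gamma$-step* if

$$\|F(x)\|\le\Gamma,\qquad\|F(x')\|\le\Gamma,\qquad\|V_D(x'-x)\|\le\Gamma$$

for some $D$ that has at least one of the following properties, where $z=z(x)$:

(a) $D_i\le D_j$ whenever $z_i<z_j$;

(b) $(z_i)_+-D_iz_i\le\Gamma$ for all $i$.

A *$\Gamma$-sequence* is a sequence whose consecutive terms form $\Gamma$-steps.

Let $\Phi$ be the distribution function of $\rho$. Then $f_x(x,\varepsilon)=V_D$ with $D_i=\Phi(z_i/\varepsilon)$, so (a) holds. Thus **every sequence (1.4) with $\|F(x^k)\|\le\Gamma$ is a $\Gamma$-sequence**. The density may change at every step, and $\varepsilon_k$ and $t_k$ may be chosen with knowledge of the solution. The right-hand side $-t_kF(x^k)$ may be replaced by any vector of norm at most $\Gamma$.

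Property (a) also holds for the elements of $\partial_CF(x)$, the product of the Clarke gradients of the $F_i$. Property (b) lets us include the Fischer–Burmeister method of [8].

**Proposition 2.1.** *Let $G=x+p(x)-R$, where $R_i=(x_i^2+p_i(x)^2)^{1/2}$. Suppose that $\|G(x^k)\|\le\|G(x^0)\|$ for all $k$. Suppose that each step is $-tJ^{-1}G(x^k)$ or $-tJ^TG(x^k)$, with $0<t\le1$ and $J\in\partial_CG(x^k)$. Then $\{x^k\}$ is a $\Gamma$-sequence for $\Gamma=(36+7\|M\|)\|F(x^0)\|$.*

*Proof.* Let $\beta=\|F(x^0)\|$. By [19], $(2-\sqrt2)|F_i|\le|G_i|\le(2+\sqrt2)|F_i|$. Hence $\|G(x^k)\|\le3.5\beta$ and $\|F(x^k)\|\le6\beta$.

We have $J=\operatorname{diag}(a)+\operatorname{diag}(b)M$, where $(1-a_i,1-b_i)$ lies in the unit disc and equals $(x_i,p_i)/R_i$ if $R_i>0$. A gradient step has length at most $7(1+\|M\|)\beta$, so it is a $\Gamma$-step with $D=0$.

For a Newton step put $D_i=b_i/(a_i+b_i)$. Since $a_i+b_i>1/2$, we get $\|V_D(x^{k+1}-x^k)\|\le7\beta$. If $z_i>0$, then $F_i=p_i$ and $a_i(x_i)_+\le|p_i|$. Therefore
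$$(1-D_i)z_i\le2a_i\big((x_i)_++|p_i|\big)\le6|F_i|\le36\beta.$$
The case $z_i<0$ is symmetric, so (b) holds. $\square$

The next lemma collects standard estimates; compare [15].

**Lemma 2.1.** *Under either condition in (1.5), for all $x,x',h$ and $D$,*

$$\|x-x'\|\le\frac{1+\|M\|}{\kappa}\|F(x)-F(x')\|,\qquad \|h\|\le\frac{1+\|M\|}{\kappa}\|V_Dh\|.\tag{2.1}$$

*In the strongly monotone case we also have, for all $h$ and $r$,*

$$(h-r)^T(Mh-r)\ge-K\|r\|^2.\tag{2.2}$$

*Proof.* Suppose that $(h-r)_i(Mh-r)_i\le0$ for all $i$. Then $h_i(Mh)_i\le r_i(h+Mh)_i$. Summing or maximizing over $i$ gives $\kappa\|h\|\le(1+\|M\|)\|r\|$.

This applies to $h=x-x'$ and $r=F(x)-F(x')$, because $x-F(x)$ and $p(x)-F(x)$ are always nonnegative and complementary. It applies to $r=V_Dh$ because

$$h-V_Dh=D(I-M)h,\qquad Mh-V_Dh=-(I-D)(I-M)h.\tag{2.3}$$

Finally, the left side of (2.2) is at least $\kappa\|h\|^2-(1+\|M\|)\|r\|\|h\|\ge-K\|r\|^2$. $\square$

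## 3. A lower bound for bounded Newton steps

We embed an iterated tent map in a strictly convex quadratic program. Repeated folding is a known device in polyhedral approximation [3] and in neural networks [18]. Here the folds must lose only a constant factor of slope in total, and each fold must be impossible to cross in one long step. Bounding all methods confined to a given region is also the approach of [1] for interior point methods.

Fix an integer $m\ge2$ and a number $\Gamma\ge2$. Put

$$\lambda=\frac1{4m},\qquad\theta=1-2\lambda,\qquad A=2^m,\qquad A_j=(\theta/2)^{j-1}A,\qquad\delta=\frac1{2A},$$

$$\tau=\frac{8\Gamma}{\lambda^2},\qquad\omega=\frac{2\tau}{\lambda^2},\qquad\Delta=4m\omega=2^{14}\Gamma m^5.$$

Note that $\theta^m\ge1/2$ and $\delta\le\lambda\le1/8$. Define

$$T_1(\xi)=\xi,\qquad T_{j+1}(\xi)=\theta\big(|T_j(\xi)|-A_j/2\big).$$

Divide $[-A,A]$ into $2^{j-1}$ equal intervals. By induction, $T_j$ is affine on each of them and takes the values $\pm A_j$ alternately at their endpoints. Also, $T_j(\xi)\ge A_j=T_j(\pm A)$ if $|\xi|\ge A$ and $j\ge2$.

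Let $w\in\Re^{6m}$ consist of pairs $(u_g,v_g)$, indexed by $g\in\{1,\dots,m\}\times\{0,+,-\}$. Define affine functions of $(\xi,w)$ by

$$L_1=\xi,\qquad L_{j+1}=\theta(u_{j,0}+v_{j,0}-A_j/2),\qquad L_{j,0}=L_j,\qquad L_{j,\pm}=\lambda(\omega\pm L_j),$$

and let

$$E(\xi,w)=\frac12\sum_g(u_g-v_g-L_g)^2+2\lambda\sum_gu_gv_g.\tag{3.1}$$

The pair $(j,0)$ performs the $j$th fold. The pairs $(j,\pm)$ will obstruct long steps across it.

Put $T_{j,0}=T_j$ and $T_{j,\pm}=\lambda(\omega\pm T_j)$. Let $w(\xi)$ be the vector with $u_g=(T_g(\xi))_+$ and $v_g=(-T_g(\xi))_+$. Let $\psi(t)=t_+-2\lambda(-t)_+$.

**Lemma 3.1.** *(i) At $(\xi,w(\xi))$ we have $\partial_\xi E=0$ and $\min(w,\nabla_wE)=0$. The components of $w-\nabla_wE$ belonging to $u_g$ and $v_g$ are $\psi(T_g(\xi))$ and $\psi(-T_g(\xi))$.*

*(ii) The quadratic form $Q$ of the Hessian of $E$ satisfies*

$$2\lambda^2\|w\|^2-\tfrac12\xi^2\le Q(\xi,w)\le4\|w\|^2+3\xi^2.\tag{3.2}$$

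*Proof.* (i) At this point $L_g=T_g(\xi)$ for every $g$, so all squares in (3.1) vanish. Hence $\partial_\xi E=0$, $\partial_{u_g}E=2\lambda v_g$ and $\partial_{v_g}E=2\lambda u_g$, which gives the assertions.

(ii) Drop the constant terms from the $L_g$, and put $d_g=u_g-v_g$ and $s_g=u_g+v_g$. Then

$$Q=\sum_g\big[(d_g-L_g)^2+\lambda(s_g^2-d_g^2)\big],\qquad \sum_gL_g^2=(1+2\lambda^2)\Big(\xi^2+\theta^2\sum_{j<m}s_{j,0}^2\Big),$$

and $\sum_g(d_g^2+s_g^2)=2\|w\|^2$.

Let $t=\lambda+\lambda^2$ and $\ell=(1+2\lambda^2)t/(1-t)$. The inequalities $(1+2\lambda^2)(1+\lambda)\theta\le1$ and $\theta\le(1-\lambda)(1-t)$ give $\ell\theta^2\le\lambda-\lambda^2$. In particular $\ell\le1/2$. Since $(d-L)^2\ge td^2-tL^2/(1-t)$,

$$Q\ge\lambda^2\sum_gd_g^2+(\lambda-\ell\theta^2)\sum_gs_g^2-\ell\xi^2.$$

This gives the lower bound. The upper bound follows from $(d-L)^2\le2d^2+2L^2$ and $2(1+2\lambda^2)\theta^2+\lambda\le2$. $\square$

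In particular, the Hessian of $E$ has norm at most 4, and $H=\nabla^2_{ww}E$ has its spectrum in $[2\lambda^2,4]$.

We now define two problems of order $n=6m+2$ in the variable $x=(x_1,x_2,w)$.

**Problem S.** Let $\xi(x)=\delta(x_1+x_2)-A$, and let $p$ be the gradient of
$$\tfrac12(x_1-x_2)^2+\tfrac12(\xi(x)-A)^2+E(\xi(x),w).$$

**Problem P.** Let $\xi(x)=\frac12(x_1+x_2)-A$, and let
$$p(x)=\big(\delta x_1-1,\ \delta x_2-1,\ \nabla_wE(\xi(x),w)\big).$$

Both are started at $x^0=(0,0,w(-A))$. By Lemma 3.1(i), $F(x^0)=(-1,-1,0)$. The solution is $x^*=(X,X,w(A))$, where $X=2A^2$ in Problem S and $X=2A$ in Problem P. For a fixed integer $\Gamma$, all data are rational numbers of $O(n\log n)$ bits.

**Proposition 3.1.** *(i) In Problem S, $M$ is symmetric, its spectrum lies in $[\delta^2,4]$, and its diagonal entries lie in $[1,2]$. Thus $p$ is strongly monotone with $K\le25\cdot4^m$.*

*(ii) In Problem P, $\|M\|\le5$ and $p$ is a uniform P-function with $K\le81/(\delta\lambda^4)=O(2^mm^4)$.*

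*Proof.* Write $h=(h_1,h_2,h_w)$ and $\hat h=(h_1,h_2)$.

(i) With $\xi=\delta(h_1+h_2)$ we have $h^TMh=(h_1-h_2)^2+\xi^2+Q(\xi,h_w)$. The spectral bounds follow from (3.2). Each diagonal entry equals $1$, $1+(1+2\lambda^2)\theta^2$ or $1+(2+2\lambda^2)\delta^2$.

(ii) The first two rows of $M$ form a matrix of norm $\delta$, and the others form a matrix of norm at most 4. Let $S=\max_ih_i(Mh)_i$. The first two rows give $\|\hat h\|^2\le2S/\delta$. The others give

$$6mS\ge2\lambda^2\|h_w\|^2-4\|\hat h\|\|h_w\|\ge\lambda^2\|h_w\|^2-4\|\hat h\|^2/\lambda^2.$$

Hence $\|h\|^2\le\big(2/\delta+6m/\lambda^2+8/(\delta\lambda^4)\big)S\le9S/(\delta\lambda^4)$. $\square$

The rest of this section applies to both problems.

**Lemma 3.2.** *Let $\xi=\xi(x)$.*

*(i) If $\|F(x)\|\le\Gamma$, the components of $z(x)$ belonging to $u_g$ and $v_g$ differ from $\psi(T_g(\xi))$ and $\psi(-T_g(\xi))$ by at most $\tau$.*

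*(ii) If $\|F(x)\|\le\eta\|F(x^0)\|$ with $\eta\le1$, then $\xi+A\ge2(1-\eta)A-240m^2$.*

*Proof.* The last $6m$ components of $F(x)$ are $\min(w,\nabla_wE(\xi,w))$. Apply (2.1) to the matrix $H$, with $\xi$ fixed, to obtain

$$\|w-w(\xi)\|\le\frac5{2\lambda^2}\|F(x)\|.\tag{3.3}$$

Part (i) follows from Lemma 3.1(i) and $\|I-H\|\le3$.

For (ii), we have $p_1+p_2=2\delta(\xi-A+\chi)$, where $\chi=\partial_\xi E(\xi,w)$ in Problem S and $\chi=0$ in Problem P. By (3.3), $|\chi|\le4\|w-w(\xi)\|\le240m^2$. On the other hand, $p_1+p_2\ge F_1+F_2\ge-2\eta$. $\square$

Let $\pi$ be the projection of $\Re$ onto $[-A,A]$.

**Lemma 3.3.** *Every $\Gamma$-step $(x,x')$ satisfies $|\pi(\xi(x'))-\pi(\xi(x))|\le\Delta$.*

*Proof.* Let $\xi,z$ and $\xi',z'$ be the values at $x$ and $x'$. By (1.2),

$$z'_+-z_+-D(z'-z)=V_D(x'-x)-F(x')+F(x).\tag{3.4}$$

Each component of (3.4) therefore has modulus at most $3\Gamma\le\tau$. The function $t\mapsto t_+-D_it$ is 1-Lipschitz. So if we replace $z_i$ and $z_i'$ on the left by their approximations from Lemma 3.2(i), the modulus is at most $3\tau$.

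We claim that, for each $j$,

$$T_j(\xi)T_j(\xi')\ge0\qquad\text{or}\qquad\min\{|T_j(\xi)|,|T_j(\xi')|\}<\omega.\tag{3.5}$$

Suppose first that $T=T_j(\xi)\ge\omega$ and $T'=-T_j(\xi')\ge\omega$. Let $i$ and $l$ be the indices of $u_{j,0}$ and $u_{j,+}$. These two components of (3.4) give

$$|(1-D_i)T-2\lambda D_iT'|\le3\tau,\tag{3.6}$$

$$|(1-D_l)(T+\omega)-2\lambda D_l(T'-\omega)|\le3\tau/\lambda.\tag{3.7}$$

Assume that $D$ has property (a). Since $z_l\le T/4+\tau<T-\tau\le z_i$, we have $D_l\le D_i$. The expression inside the bars in (3.7) is nonincreasing in $D_l$. By (3.6) it is therefore at least

$$-3\tau+(1-D_i)\omega+2\lambda D_i\omega\ \ge\ -3\tau+2\lambda\omega\ =\ -3\tau+4\tau/\lambda\ >\ 3\tau/\lambda.$$

This contradicts (3.7).

Assume instead that $D$ has property (b). Then $(1-D_i)z_i\le\Gamma$ and $z_i\ge2\Gamma$. So $D_i\ge1/2$ and $(1-D_i)T\le2\tau$. Now (3.6) gives $\lambda\omega\le5\tau$, whereas $\lambda\omega\ge16\tau$.

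If $T_j(\xi)\le-\omega$ and $T_j(\xi')\ge\omega$, the same argument applies to $v_{j,0}$ and $u_{j,-}$. This proves (3.5).

Replacing $\xi$ by $\pi(\xi)$ preserves the sign of $T_j(\xi)$ and does not increase its modulus. Hence (3.5) also holds for $\pi(\xi)$ and $\pi(\xi')$. Put $\Delta_j=|T_j(\pi(\xi))-T_j(\pi(\xi'))|$. By (3.5), taking absolute values shortens this difference by at most $2\omega$, so

$$\Delta_{j+1}\ge\theta(\Delta_j-2\omega).$$

Since $\Delta_m\le2A_m=4\theta^{m-1}$ and $\theta^{-m}\le2$, we obtain $\Delta_1\le4+4(m-1)\omega\le\Delta$. $\square$

**Theorem 3.1.** *For Problem S and for Problem P, every $\Gamma$-sequence starting at $x^0$ satisfies*

$$\|F(x^k)\|>\tfrac12\|F(x^0)\|\quad\text{and}\quad\|x^k-x^*\|>\tfrac12\|x^0-x^*\|\qquad\text{for all }k<\frac{2^{m-15}}{\Gamma m^5}.$$

*Proof.* If $m<18$, only $k=0$ is concerned. Let $m\ge18$, so that $240m^2\le A/2$. Since $k\Delta<A/2$, Lemma 3.3 gives $\xi(x^k)<-A/2$. The first assertion follows from Lemma 3.2(ii) with $\eta=1/2$.

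The inequality $\xi(x^k)<-A/2$ also means that $x_1^k+x_2^k<X/2$. Hence $\|x^k-x^*\|>3X/(2\sqrt2)>X$. The vectors $w(A)$ and $w(-A)$ differ only in the three pairs with $j=1$. Therefore $\|x^0-x^*\|^2\le2X^2+5A^2\le4X^2$. $\square$

Given a large $K$, choose the largest $m$ for which the bound in Proposition 3.1 is at most $K$. Theorem 3.1 then gives $\Omega(\sqrt K/(\Gamma\log^5K))$ steps for Problem S and $\Omega(K/(\Gamma\log^9K))$ steps for Problem P.

*Remark 3.1.* The exponent for Problem P cannot be raised. If $M$ is a P-matrix, then $F$ is a bijection. For $\Gamma\ge\|F(x^0)\|$, put $N=\lceil4K\|F(x^0)\|/\Gamma\rceil$ and $x^k=F^{-1}((1-k/N)F(x^0))$. By (2.1), this is a $\Gamma$-sequence that reaches the solution in $N$ steps. It is not an algorithm, since it uses $F^{-1}$.

## 4. A smoothing Newton method with the optimal exponent

In this section $p$ is strongly monotone and $f$ is the CHKS function. We move the target of the Newton equation to zero along a fixed segment. The analysis adapts the short-step arguments of [13], [20]. Shifting the bounds to accommodate a given starting point is an idea from shifted barrier methods [11].

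**Algorithm 4.1.** *Given $K$, $\alpha>0$, $\zeta\in(0,1)$ and $x^0$ with $\beta=\|F(x^0)\|>0$, put*

$$\nu=1+\frac1{30\sqrt n},\qquad\bar\varepsilon=\frac{\alpha\beta}{2\sqrt n},\qquad\varepsilon_0=\frac{\min\{\alpha,1\}\beta}{2\sqrt n},\qquad N=\Big\lceil\frac{60\sqrt{nK}}\alpha\Big\rceil,$$

*and $r^0=f(x^0,\varepsilon_0)$. Each iteration solves*

$$f_x(x^k,\varepsilon_{k+1})(x^{k+1}-x^k)=r^{k+1}-f(x^k,\varepsilon_{k+1}).\tag{4.1}$$

*The parameters are set in three successive phases.*

1. *While $\varepsilon_k<\bar\varepsilon$, take $\varepsilon_{k+1}=\min\{\bar\varepsilon,\sqrt\nu\,\varepsilon_k\}$ and $r^{k+1}=r^0$.*
2. *For $N$ iterations, take $\varepsilon_{k+1}=\bar\varepsilon$ and $r^{k+1}=r^k-r^0/N$.*
3. *While $\sqrt n\,\varepsilon_k>\zeta\beta$, take $\varepsilon_{k+1}=\varepsilon_k/\sqrt\nu$ and $r^{k+1}=0$.*

For given $x$ and $\varepsilon$, put $a=x-f(x,\varepsilon)$ and $b=p(x)-f(x,\varepsilon)$. The CHKS formula gives

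$$a,b>0,\qquad a_ib_i=\varepsilon^2,\qquad f_x(x,\varepsilon)=V_D\ \text{ with }\ D_i=\frac{a_i}{a_i+b_i}.\tag{4.2}$$

We write $e(x,r,\varepsilon)=(x-r)(p(x)-r)/\varepsilon^2-1\in\Re^n$.

**Lemma 4.1.** *Suppose that $x>r$, $p(x)>r$, $\|e(x,r,\varepsilon)\|\le1/10$ and $\|r'-r\|\le\varepsilon/(20\sqrt K)$. Let $x'$ solve $f_x(x,\varepsilon)(x'-x)=r'-f(x,\varepsilon)$. Then $x'>r'$, $p(x')>r'$, and*

$$e(x',r',\varepsilon)\le0,\qquad\|e(x',r',\varepsilon)\|\le\tfrac1{16},\qquad\|r'-f(x,\varepsilon)\|\le\varepsilon.$$

*Proof.* Let $e=e(x,r,\varepsilon)$ and $\phi=r-f(x,\varepsilon)$. Then $x-r=a-\phi$ and $p(x)-r=b-\phi$, so $\varepsilon^2e=-\phi(a+b-\phi)$. Since $\phi<\min(a,b)$,

$$|\phi|/a+|\phi|/b\le2|e|.\tag{4.3}$$

As $a+b\ge2\varepsilon$, this gives $|\phi|\le\varepsilon|e|$, and the last assertion follows.

By (4.2), the Newton equation reads $(x'-r')/a+(p(x')-r')/b=2$. Thus, for some vector $g$,

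$$x'-r'=a(1+g),\qquad p(x')-r'=b(1-g).$$

Apply (2.2) to the vectors $x'-x$ and $r'-r$. It gives $(ag+\phi)^T(\phi-bg)\ge-\varepsilon^2/400$. After dividing by $\varepsilon^2$ and completing the square, this becomes

$$\big\|g+\tfrac12(\phi/a-\phi/b)\big\|^2\le\tfrac1{400}+\big\|\tfrac12(\phi/a+\phi/b)\big\|^2.$$

By (4.3), $\|g\|\le\frac1{10}+(\frac1{400}+\frac1{100})^{1/2}<\frac14$. This proves positivity, and the remaining assertions follow from $e(x',r',\varepsilon)=-g^2$. $\square$

**Theorem 4.1.** *Let $p$ be affine and strongly monotone. From any starting point, Algorithm 4.1 generates a $\Gamma$-sequence with $\Gamma=(1+\alpha)\|F(x^0)\|$. It stops with $\|F(x^k)\|\le\zeta\|F(x^0)\|$ after*

$$O\big(\sqrt{nK}/\alpha+\sqrt n\log(2+\alpha/\zeta)\big)$$

*iterations, where the constant is absolute.*

*Proof.* The matrices in (4.1) are nonsingular by (2.1). By (4.2), $|f_i-F_i|=\min(a_i,b_i)\le\varepsilon$. So $\|r^0\|\le\beta+\sqrt n\,\varepsilon_0\le3\beta/2$, and $\|r^0\|/N\le\bar\varepsilon/(20\sqrt K)$.

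We show by induction that $x^k>r^k$ and $p(x^k)>r^k$, and that $e(x^k,r^k,\varepsilon_k)$ is nonpositive with norm at most $1/16$. For $k=0$ this follows from (4.2). Every phase has $|\varepsilon_k^2/\varepsilon_{k+1}^2-1|\le1/(30\sqrt n)$. Hence

$$\|e(x^k,r^k,\varepsilon_{k+1})\|\le\tfrac{31}{30}\cdot\tfrac1{16}+\tfrac1{30}<\tfrac1{10},$$

and Lemma 4.1 completes the induction.

It follows that $0<F_i(x^k)-r_i^k\le\varepsilon_k$. Therefore

$$\|F(x^k)\|\le\|r^k\|+\sqrt n\,\varepsilon_k\le(1+\alpha)\beta.$$

The right side of (4.1) has norm at most $\bar\varepsilon\le\Gamma$, so the iterates form a $\Gamma$-sequence. At termination $r^k=0$ and $\sqrt n\,\varepsilon_k\le\zeta\beta$. Phase 2 takes $N$ iterations, and the other phases take $O(\sqrt n\log(2+\alpha/\zeta))$. $\square$

*Remark 4.1.* Suppose that residuals and right-hand sides may reach $C\ge2$ times the initial residual. By Theorems 3.1 and 4.1, the worst-case cost of halving the residual is $1+\sqrt K/C$, up to powers of $n$ and $\log K$. Taking $\alpha=\sqrt K$ gives $O(\sqrt n\log(2K/\zeta))$ iterations. Conversely, any bound polynomial in $n$ and $\log K$ requires $C\ge K^{1/2-o(1)}$.

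## 5. Application to the Chen–Qi–Sun algorithm

We recall Algorithm 3.1 of [6]. It has parameters $\rho_0,\alpha,\eta\in(0,1)$, $\gamma>0$ and $0<\sigma<(1-\alpha)/2$. We use the constant $\mu=\sqrt n\int|s|\rho(s)\,ds$ from [6, section 2], for which $\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon$.

**Algorithm 5.1** ([6]). *Put $\beta_0=\|F(x^0)\|$ and $\varepsilon_0=\alpha\beta_0/(2\mu)$. Repeat the following until $F(x^k)=0$.*

1. *Perform (1.4), where $t_k$ is the first of $1,\rho_0,\rho_0^2,\dots$ for which*
$$\|f(x^{k+1},\varepsilon_k)\|^2\le\|f(x^k,\varepsilon_k)\|^2-2\sigma t_k\|F(x^k)\|^2.\tag{5.1}$$
2. *Retain $\beta_k$ and $\varepsilon_k$ unless*
$$\|F(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\varepsilon_k)\|\}.\tag{5.2}$$
*If (5.2) holds and $F(x^{k+1})\ne0$, put $\beta_{k+1}=\|F(x^{k+1})\|$. Then take a positive $\varepsilon_{k+1}\le\min\{\alpha\beta_{k+1}/(2\mu),\varepsilon_k/2\}$ for which $f_x(x^{k+1},\varepsilon_{k+1})$ is within $\gamma\beta_{k+1}$ of $\partial_CF(x^{k+1})$.*

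A *stage* is a maximal run of iterations with the same values $\beta_k=\beta$ and $\varepsilon_k=\varepsilon$. Let $\bar\eta=\max\{\eta,1/2\}$.

**Lemma 5.1.** *At every iteration $k$ of a stage,*

$$\eta\beta<\|F(x^k)\|\le2\beta,\qquad\|F(x^k)-f(x^k,\varepsilon)\|\le\alpha\|F(x^k)\|,$$

*and $\|f(x^{k+1},\varepsilon)\|\le\|f(x^k,\varepsilon)\|\le3\beta/2$. The stepsizes of the stage have sum at most $9/(8\sigma\eta^2)$. If the stage ends, it does so at a point with $\|F\|\le\bar\eta\beta$.*

*Proof.* We have $\mu\varepsilon\le\alpha\beta/2$, and $\|F\|=\beta$ at the first point of the stage. By (5.1), $\|f(\cdot,\varepsilon)\|$ decreases from a value at most $3\beta/2$. At the subsequent points of the stage, (5.2) has failed. These facts give the inequalities. Summing (5.1) bounds the stepsizes, and (5.2) gives the last assertion. $\square$

In particular, Algorithm 5.1 generates a $2\beta_0$-sequence. To go beyond Theorem 3.1, we use the fact that its linearization errors all have the same sign. Let $d=-f_x(x,\varepsilon)^{-1}F(x)$, $z=z(x)$ and $z'=z(x+td)$. Then

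$$f(x+td,\varepsilon)=f(x,\varepsilon)-tF(x)-B,\qquad B_i=\varepsilon\int_{z_i/\varepsilon}^{z_i'/\varepsilon}\big(\Phi(s)-\Phi(z_i/\varepsilon)\big)\,ds\ \ge0.\tag{5.3}$$

**Theorem 5.1.** *Fix a density $\rho$ and the parameters of Algorithm 5.1. There is a $c_0>0$ such that, for all large $m$, the first stage on Problem S or Problem P, with $\Gamma=3$ and starting point $x^0$, has at least $c_04^m/m^{11}$ iterations. Throughout this stage, $\|F(x^k)\|>\eta\|F(x^0)\|$.*

*Proof.* The last assertion is part of Lemma 5.1. We may assume that the stage has finite length $T$. Since $2\beta_0<3$, the iterates form a $\Gamma$-sequence. Let $\xi_k=\xi(x^k)$. For large $m$, Lemmas 5.1 and 3.2(ii) give $\xi_T+A\ge(1-\bar\eta)A$.

We first find a component of $z$ that changes sign often. For large $m$ there is a $j\in\{1,\dots,m\}$ for which $\Lambda=2^{m-j+2}$, the length of the affine pieces of $T_j$, lies in $[4\Delta,8\Delta)$. Then $A_j=\theta^{j-1}\Lambda/2\ge\Delta$. Put $N=\lfloor(1-\bar\eta)A/\Lambda\rfloor$.

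For $l=0,\dots,N$, let $k_l$ be the first index with $\xi_k\ge-A+l\Lambda$. By Lemma 3.3,

$$0\le\xi_{k_l}-(-A+l\Lambda)\le\Delta\le\Lambda/4.$$

Thus $k_0<\dots<k_N\le T$, and the numbers $T_j(\xi_{k_l})$ alternate in sign and have modulus at least $A_j/2\ge\Delta/2$. Let $i$ be the index of $u_{j,0}$. By Lemma 3.2(i), the numbers $z_i(x^{k_l})$ alternate in sign and have modulus at least $\lambda\Delta-\tau\ge\omega/2$.

Next we bound the cost of these sign changes from below. Let $\Psi(t)=\int_{-\infty}^t\min\{\rho(s),1\}\,ds$. Choose $R$ with $c_1=\Psi(R)-\Psi(-R)>0$, and put $\Psi_k=\Psi(z_i(x^k)/\varepsilon_0)$. For large $m$ we have $\omega/2\ge R\varepsilon_0$, so

$$\sum_{k<T}|\Psi_{k+1}-\Psi_k|\ge c_1N.$$

Since $\Phi-\Psi$ is nondecreasing and $0\le\Psi'\le1$, for all $t$ and $t'$ we have

$$\int_t^{t'}(\Phi(s)-\Phi(t))\,ds\ge\int_t^{t'}(\Psi(s)-\Psi(t))\Psi'(s)\,ds=\tfrac12(\Psi(t')-\Psi(t))^2.$$

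Let $B^k$ be the vector in (5.3) at iteration $k$. The Cauchy–Schwarz inequality now yields

$$\sum_{k<T}B_i^k\ge\frac{\varepsilon_0c_1^2N^2}{2T}.\tag{5.4}$$

On the other hand, summing (5.3) and using Lemma 5.1 gives

$$\sum_{k<T}B_i^k=f_i(x^0,\varepsilon_0)-f_i(x^T,\varepsilon_0)-\sum_{k<T}t_kF_i(x^k)\le\Big(3+\frac9{4\sigma\eta^2}\Big)\beta_0.\tag{5.5}$$

Here $\varepsilon_0/\beta_0$ is of order $m^{-1/2}$, and $N$ is of order $2^m/m^5$. Comparing (5.4) with (5.5) proves the theorem. $\square$

With Proposition 3.1, this gives the bounds $\Omega(K/\log^{11}K)$ and $\Omega(K^2/\log^{19}K)$ stated in section 1. Both exponents are attained.

**Theorem 5.2.** *Apply Algorithm 5.1 with the CHKS function to (1.1), from any starting point. Let $\hat K=K$ if $p$ is strongly monotone, and $\hat K=2K^2$ if $p$ is a uniform P-function. A stage with values $\beta,\varepsilon$ has $O(\hat K\beta/\varepsilon)$ iterations. In particular, the first stage has $O(\sqrt n\,\hat K)$ iterations. The constants depend only on $\rho_0,\alpha,\eta,\sigma$.*

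*Proof.* Fix an iterate $x$ of the stage. Write $F=F(x)$, $f=f(x,\varepsilon)$ and $y=(I-M)d$, so that $z'-z=ty$. We claim that

$$\|B\|\le\hat Kt^2\|F\|^2/\varepsilon\qquad\text{if}\quad t\hat K\|F\|\le\varepsilon.\tag{5.6}$$

In the uniform P case, (2.1) gives $\|y\|\le4K\|F\|$. The CHKS density is at most $1/4$, so $B_i\le t^2y_i^2/(8\varepsilon)$, and (5.6) follows.

In the strongly monotone case, use (4.2) and put $g=ty/(a+b)$. By (2.2) and (2.3),

$$\varepsilon^2\|g\|^2=t^2\sum_iD_i(1-D_i)y_i^2\le Kt^2\|F\|^2\le\varepsilon^2.$$

Hence $\tilde a=a(1+g)$ and $\tilde b=b(1-g)$ are nonnegative. At the point $x+td$, the vectors in (4.2) are $\tilde a+B$ and $\tilde b+B$. Their product is $\varepsilon^2$, so

$$B(\tilde a+\tilde b+B)=\varepsilon^2g^2,\qquad\tilde a+\tilde b+B\ge\max(\tilde a+B,\tilde b+B)\ge\varepsilon.$$

Thus $B\le\varepsilon g^2$, which proves (5.6).

Now let $c_2=(1-\alpha)/12$ and $t\le c_2\varepsilon/(\hat K\beta)$. Since $\mu=2\sqrt n$, we have $\varepsilon\le\beta$ and so $t\le c_2$. Lemma 5.1 and (5.6) give

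$$\|B\|\le2c_2t\|F\|,\qquad\|f\|\le2\|F\|,\qquad f^TF\ge(1-\alpha)\|F\|^2.$$

Consequently,

$$\|f-tF-B\|^2-\|f\|^2\le-\big(2(1-\alpha)-8c_2-4t\big)t\|F\|^2\le-2\sigma t\|F\|^2.$$

So (5.1) holds for all such $t$, and $t_k\ge\rho_0c_2\varepsilon/(\hat K\beta)$. The bound on the sum of the stepsizes in Lemma 5.1 completes the proof. $\square$

*Remark 5.1.* Suppose that $\eta\le1/2$, that the condition involving $\partial_CF$ is omitted, and that $\varepsilon_{k+1}$ is taken as large as allowed. Then $\beta/\varepsilon=4\sqrt n/\alpha$ in every stage, and $O(\sqrt n\,\hat K\log(2/\zeta))$ iterations reduce the residual by the factor $\zeta$. With that condition in force, later values of $\varepsilon$ may be much smaller, and Theorem 5.2 does not give this total.

## 6. Final remarks

Theorem 3.1 settles one part of the comparison of smoothing functions proposed in [6]. While the residual stays within a constant multiple of its initial value, none of the functions (1.3) makes (1.4) polynomial, even for strictly convex quadratic programs. On such programs an accelerated projected gradient method already needs only $O(\sqrt K\log(2K/\zeta))$ steps [17]. Thus solving a linear system at each bounded step does not improve the worst-case exponent.

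Some restriction on $D$ in Definition 2.1 is necessary. If $D_i$ is the secant slope of $t\mapsto t_+$ between $z_i(x^0)$ and $z_i(x^*)$, then $V_D(x^*-x^0)=-F(x^0)$, and one step suffices. Methods that rescale individual components adaptively may violate both (a) and (b), and our bounds do not then apply to them.

The lower bounds concern the specified point $x^0$. A translation moves it to the origin if general lower bounds on the variables are allowed, as in [6]. We have not optimized the constants or the powers of $\log K$. We do not know whether an implementable method attains the exponent 1 of Remark 3.1 for all P-matrices.
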